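\documentclass[11pt]{article}
\usepackage{a4wide,amsthm,amsmath,amssymb,tikz}
\usepackage[utf8]{inputenc}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{On price-induced minmax matchings in hypergraphs:\\ the competitive ratio for bundles of size $d$ is $\Theta(1/d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller posts item prices to single-minded buyers, whose bundles and budgets are known and who arrive one at a time in adversarial order. If budgets are equal and bundles have at most $d$ items, then giving everything away achieves a fraction $1/d$ of the largest possible number of transactions. The best upper bound known on what optimal prices can guarantee was of order $1/\sqrt d$, even for arbitrary budgets.

We show that the best guarantee for equal budgets lies between $1/d$ and $4/d$. The upper bound also holds for prices that are updated after every buyer, against an adaptive adversary. For static prices, it holds with a larger constant when the order is known in advance or uniformly random. The same method settles the worst-case welfare of item pricing in the tollbooth problem, where bundles are paths in a network with $n$ edges and budgets may differ. There the ratio is $\Theta(1/\sqrt n)$, already on series-parallel networks, whereas the previous upper bound was $O(n^{-1/8})$. Finally, for static prices, $m$ buyers with equal budgets and bundles of any size, we show that the ratio is $\Theta(1/\log m)$.
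\end{abstract}

\section{Introduction}

A seller owns one copy of each item in a set $V$ and posts a price $p_v\geq 0$ for each of them. Every buyer wants one specific bundle and has a budget. The buyers show up one after the other. A buyer takes her bundle if it is still complete and she can pay for it, and otherwise she leaves for good. The seller has full knowledge of the bundles and budgets, while an adversary picks the order. If all budgets are equal and no bundle has more than $d$ items, then zero prices already achieve a fraction $1/d$ of the optimum, since every transaction destroys at most $d$ bundles of an optimal allocation. We ask how much more can be guaranteed by choosing the prices well.

D\"urr, Mari and Schmidt-Kraepelin \cite{DMS} studied this question for $d=2$ as a matching problem, and proposed larger bundles as a direction for further work. We adopt their terminology. An instance is a hypergraph $H=(V,E)$ whose vertices are the items and whose edges, all nonempty, are the buyers. We write $n=|V|$ and $m=|E|$. Every edge $e$ has a budget $b_e>0$, and \emph{equal budgets} means that $b_e=1$ for all $e$. An edge is \emph{affordable} if $p(e):=\sum_{v\in e}p_v\leq b_e$, and $H_p$ denotes the hypergraph of affordable edges. A \emph{matching} is a set of pairwise disjoint edges, and its \emph{welfare} is the sum of their budgets.

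The possible sets of transactions are exactly the maximal matchings of $H_p$. With equal budgets the adversary therefore picks a smallest one, called a \emph{minmax} matching. The \emph{competitive ratio} of an instance is the largest welfare that prices can guarantee, divided by the largest welfare $\mathrm{OPT}$ of a matching in $H$. The competitive ratio of a family of instances is the infimum over its members.

For $d=2$ and equal budgets, the ratio is shown in \cite{DMS} to lie in $[1/2,3/5]$. For large $d$, even the exponent was undetermined. To our knowledge, the best bounds were of order $1/d$ and $1/\sqrt d$, even if the hard instance may use arbitrary budgets \cite{Cor,FGLb}. Our results are the following.
\begin{itemize}
\item In Section~\ref{sec:ext}, we give a condition under which the adversary can hold the seller to a single transaction.
\item In Section~\ref{sec:d}, we prove the main result. For equal budgets and bundles of size at most $d$, the competitive ratio lies in $[1/d,4/d]$. So in the worst case, optimal prices beat zero prices by a factor of at most $4$. This remains true for dynamic prices against an adaptive adversary. For static prices, the ratio is at most $16/d$ if the order is known and at most $24/d$ if it is uniformly random.
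\item In Section~\ref{sec:paths}, the bundles are paths in a network with $n$ edges. We prove an upper bound of $O(1/\sqrt n)$ on series-parallel networks, with budgets within a factor $2$ of each other. This improves the bound $O(n^{-1/8})$ of Tan, Teng and Zhao \cite{TTZ} and is tight. For equal budgets and static prices, we obtain $O(\log n/\sqrt n)$ on the square grid.
\item In Sections~\ref{sec:few} and~\ref{sec:lower}, we show that for static prices and $m$ buyers with equal budgets, the ratio is $\Theta(1/\log m)$ when the bundle size is unrestricted.
\end{itemize}

\subsection*{Related Work}

\paragraph{Posted Prices for Bundles of Bounded Size}
Feldman, Gravin and Lucier \cite{FGLa} and D\"utting et al.\ \cite{DFKL} obtained guarantees of order $1/d$ for buyers with random valuations. Correa et al.\ \cite{Cor} proved that item prices achieve a fraction $1/(d+1)$ of the expected optimal welfare for independent monotone valuations in which no buyer wants more than $d$ items, and that this is tight. A loss linear in $d$ already occurs with two known buyers if one of them is content with \emph{any} single item \cite{FGLa}. Such a buyer is not single-minded. If she is replaced by one single-minded buyer per item, then the new buyers can all be served together and the loss disappears.

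For known single-minded buyers, Correa et al.\ give a guarantee of $1/d$ and an upper bound of order $1/\sqrt d$. An upper bound of this order also follows from the examples in \cite{FL,FGLb}, in which one buyer with a large budget wants all $d$ items and competes with about $\sqrt d$ poorer buyers whose bundles pairwise intersect. Dynamic prices for known buyers were introduced by Cohen-Addad et al.\ \cite{CEFF}. For prices on bundles rather than items, see \cite{FPT}.

\paragraph{The Tollbooth Problem}
In this problem, due to Guruswami et al.\ \cite{Gur}, the items are the edges of a network and every bundle is a path. Tan, Teng and Zhao \cite{TTZ} studied its worst-case welfare in the model above. In our normalization, they show that the ratio is constant on trees, polynomially small on grids, and $O(n^{-1/8})$ on series-parallel networks. They also prove a guarantee of $\Omega(1/(n^{0.4}\log^2 n\log m))$. The guarantee $\Omega(1/\sqrt n)$ is known for all single-minded instances \cite{CS,FGLb}.

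The upper bound in \cite{TTZ} rests on finding an affordable path that meets all other affordable paths, and we pursue the same aim. The difficulty is that buyers who are added to spoil one matching give the seller new matchings to aim for. We deal with this by making the set of buyers closed under the operation that produces a spoiling buyer.

\section{Extendable instances}\label{sec:ext}

Unless stated otherwise, prices are static and a buyer with $p(e)=b_e$ does buy. We also consider two ways of strengthening the seller. With \emph{dynamic} prices, the seller posts new item prices before every arrival, knowing who has come and what was sold. The adversary is then adaptive: it sees these prices and chooses the next buyer. If the seller \emph{breaks ties}, then the seller decides whether a transaction with $p(e)=b_e$ takes place.

Suppose that the edges are partitioned into \emph{classes} $E_1,\dots,E_k$ and that every edge $e$ has an integer \emph{rank} $r(e)$. We write $[k]=\{1,\dots,k\}$. An edge \emph{blocks} class $j$ if it meets every edge of $E_j$.

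We call the instance \emph{extendable} if the following holds for all prices $p$, every nonempty set $A\subseteq[k]$, and every choice of affordable edges $e_j\in E_j$ for $j\in A$. There are an index $i\in A$ and an edge $f\in E_i$ such that $f$ blocks all classes in $A$, and
\[
 f=e_i \qquad\text{or}\qquad \bigl(\,r(f)>r(e_i)\ \text{ and }\ p(f)\leq b_f\,\bigr).
\]
The instance is \emph{strictly extendable} if this holds with $p(f)<b_f$ in the second alternative.

\begin{lemma}\label{lem:one}
In an extendable instance, the adversary can ensure that at most one transaction takes place, even against dynamic prices. In a strictly extendable instance, this remains true if the seller also breaks ties.
\end{lemma}

\begin{proof}
Until the first transaction, the adversary maintains the following invariant: within each class, no buyer who has left has a larger rank than a buyer who is still to come.

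Let $p$ be the current prices and $A$ the set of classes that have buyers still to come. For each $j\in A$, let $e_j$ be such a buyer of smallest rank in $E_j$. If some $e_j$ is not affordable, the adversary sends her. She leaves, and the invariant is preserved.

Otherwise, let $i$ and $f$ be given by extendability. The buyer $f$ is still to come, either because $f=e_i$ or by the invariant, and the adversary sends her. If she buys, then every remaining bundle has lost an item and there is no further transaction. Since $f$ is affordable and nothing has been sold, she fails to buy only if the seller rejects her at a tie. In a strictly extendable instance this implies $f=e_i$, so the invariant is preserved again.
\end{proof}

\section{Upper bounds}\label{sec:upper}

\subsection{Bundles of bounded size}\label{sec:d}

For integers $k,c\geq 2$ we define a hypergraph $H(k,c)$. The items form disjoint \emph{groups} $V_1,\dots,V_k$. Group $V_i$ consists of a \emph{tag} $t_i$ and of $k-1$ disjoint \emph{arrays} of items, each having $2$ rows and $c$ columns. An edge of class $i$ is obtained by choosing a set $J\subseteq[k]\setminus\{i\}$ and taking
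\begin{itemize}
\item the tag $t_i$,
\item for every $j\in J$, one column of one array of $V_j$,
\item one row from each of $|J|$ arrays of $V_i$, and the other $k-1-|J|$ arrays of $V_i$ in full.
\end{itemize}
All sets of this form are edges; see Figure~\ref{fig:H}. The rank of such an edge is $|J|$, and we say that it \emph{visits} the groups with index in $J\cup\{i\}$. Its size is $1+2c(k-1)-(c-2)|J|$. The edges of rank $0$ are the groups themselves and form a matching of size $k$. This matching is maximum, since every edge contains a tag.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.52]
\fill[gray!50] (0,0.5) rectangle (1,1.5);
\fill[gray!50] (2,0) rectangle (4,2);
\fill[gray!50] (5,1) rectangle (7,2);
\fill[gray!50] (12,0) rectangle (13,2);
\foreach \g/\x in {1/0,2/9,3/18}{
  \begin{scope}[shift={(\x,0)}]
  \draw (0,0.5) rectangle (1,1.5);
  \node at (0.5,1) {$t_{\g}$};
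  \draw (2,0) rectangle (4,2) (3,0)--(3,2) (2,1)--(4,1);
  \draw (5,0) rectangle (7,2) (6,0)--(6,2) (5,1)--(7,1);
  \node at (3.5,-0.8) {$V_{\g}$};
  \end{scope}
}
\end{tikzpicture}
\caption{The items of $H(3,2)$. The grey items form an edge of class $1$ with $J=\{2\}$. It has traded a row of $V_1$ for a column of $V_2$, and it has one full array left with which to pay for a visit to $V_3$.}
\label{fig:H}
\end{figure}

\begin{lemma}\label{lem:block}
An edge that visits $V_j$ blocks class $j$.
\end{lemma}

\begin{proof}
If the edge has class $j$, it shares $t_j$ with all edges of this class. Otherwise it contains a column of some array of $V_j$. Every edge of class $j$ contains at least one row of that array, and this row meets the column.
\end{proof}

Given prices $p$, let $\lambda_j$ be the smallest price of an array of $V_j$, and let $\gamma_j$ be the smallest price of a column in $V_j$. As an array is the disjoint union of $c$ columns,
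\begin{equation}\label{eq:col}
\gamma_j\leq\lambda_j/c .
\end{equation}
The next lemma shows that $\lambda_j$ also controls what the buyers of class $j$ can spend on a visit. Hence the seller cannot make a group expensive to visit without enabling its buyers to visit other groups.

\begin{lemma}\label{lem:exchange}
Let $e$ be an edge of class $i$, and let $Q\subseteq[k]$ satisfy $\gamma_j\leq\lambda_i/2$ for all $j\in Q$. Then there is an edge $f$ of class $i$ with $p(f)\leq p(e)$ that visits $V_j$ for all $j\in Q$. Moreover, $f=e$ or $r(f)>r(e)$.
\end{lemma}

\begin{proof}
Suppose that $e$ does not visit $V_j$ for some $j\in Q$. Then $r(e)\leq k-2$, so $e$ contains a full array of $V_i$. The more expensive row of this array costs at least $\lambda_i/2\geq\gamma_j$. Replace this row by a cheapest column of $V_j$. The result is an edge of class $i$ and rank $r(e)+1$. It costs no more than $e$, and it visits $V_j$ as well as all groups visited by $e$. Repeat this step as long as necessary.
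\end{proof}

\begin{theorem}\label{thm:main}
Let $k\geq2$. The hypergraph $H(k,2)$ has $k(4k-3)$ items, edges of size $4k-3$, and a matching of size $k$.
\begin{enumerate}
\item With equal budgets, no static or dynamic prices guarantee more than one transaction.
\item For every $\varepsilon>0$, there are budgets in $[1,1+\varepsilon]$ for which the same holds even if the seller breaks ties.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that the instance is extendable. Let $p$, $A$ and affordable edges $e_j\in E_j$ for $j\in A$ be given, and choose $i\in A$ with the largest value $\lambda_i$. By \eqref{eq:col},
\[
\gamma_j\leq\lambda_j/2\leq\lambda_i/2\qquad\text{for all }j\in A .
\]
Apply Lemma~\ref{lem:exchange} to $e_i$ with $Q=A$. The resulting edge $f$ is affordable, it equals $e_i$ or has a larger rank, and it blocks all classes in $A$ by Lemma~\ref{lem:block}. Now Lemma~\ref{lem:one} gives the first claim.

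For the second claim, set $b_e=1+\varepsilon\, r(e)/k$ and construct $f$ in the same way. If $f\neq e_i$, then $p(f)\leq p(e_i)\leq b_{e_i}<b_f$. So the instance is strictly extendable.
\end{proof}

\begin{corollary}\label{cor:main}
For equal budgets and bundles of size at most $d$, the competitive ratio of static prices, and that of dynamic prices, lies between $1/d$ and $1/\lceil d/4\rceil\leq 4/d$.
\end{corollary}

\begin{proof}
Zero prices give the lower bound. The upper bound is trivial for $d\leq4$. For larger $d$, apply Theorem~\ref{thm:main} with $k=\lceil d/4\rceil$, which satisfies $4k-3\leq d$.
\end{proof}

Together with the guarantee $1/(d+1)$ of \cite{Cor}, this shows that the ratio is $\Theta(1/d)$ for arbitrary budgets as well.

We note two further consequences. First, call a matching \emph{stable} at prices $p$ if its edges are affordable and it contains every edge with $p(e)<b_e$. A seller who breaks ties obtains such a matching in every order. So with the budgets of Theorem~\ref{thm:main}(2), every stable matching has at most one edge. Second, a larger supply does not help static prices when indifferent buyers buy. Take $B$ copies of every item and of every buyer in $H(k,2)$, with equal budgets. The optimum becomes $kB$. If any edge is affordable, the adversary starts with the $B$ copies of an affordable edge that meets all affordable edges, after which nothing more is sold.

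\medskip

So far the order depends on the prices. With slightly wider arrays, one order works against all static prices.

\begin{theorem}\label{thm:order}
Let $k\geq 2$. The following hold for equal budgets and static prices.
\begin{enumerate}
\item If the buyers of $H(k,4)$ arrive in any order of non-increasing rank, then all prices lead to at most two transactions.
\item The buyers of $H(k,4)$ can be duplicated so that, in a uniformly random order, all prices lead to at most three transactions in expectation.
\end{enumerate}
Hence, for bundles of size at most $d$, the ratio is at most $16/d$ for a known order and at most $24/d$ for a random order.
\end{theorem}

\begin{proof}
Fix $p$ and let $A$ be the set of classes that contain an affordable edge. We may assume $A\neq\emptyset$. We claim that every affordable edge $e$ of largest rank blocks all classes in $A$ except at most one.

Let $\theta=\max_{j\in A}\lambda_j$ and $Q=\{j\in[k]:\gamma_j\leq\theta/2\}$. By \eqref{eq:col} we have $\gamma_j\leq\theta/4$ for all $j\in A$, so $A\subseteq Q$. Apply Lemma~\ref{lem:exchange} to an affordable edge of a class attaining $\theta$. This gives an affordable edge that visits at least $|Q|$ groups. By its choice, $e$ also visits at least $|Q|$ groups.

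Suppose that $e$ visits neither $V_j$ nor $V_{j'}$, for distinct $j,j'\in A$. Then $e$ visits some group $V_h$ with $h\notin Q$. The class of $e$ lies in $A$ and so differs from $h$. Hence $e$ contains a column of $V_h$, which costs more than $\theta/2$. Replace this column by a cheapest column of $V_j$ and a cheapest column of $V_{j'}$, which together cost at most $\theta/2$. Also remove one row from a full array of $e$; such an array exists because $r(e)\leq k-3$. We obtain an affordable edge of rank $r(e)+1$, a contradiction. The claim now follows from Lemma~\ref{lem:block}.

In an order of non-increasing rank, the first transaction is with such an edge $e$. All later transactions belong to a single class, and because of the tag there is at most one of them. This proves the first statement.

For the second statement, let $M=k|E|$, where $E$ is the edge set of $H(k,4)$, and replace every edge of rank $r$ by $M^r$ identical buyers. Let $r$ be the largest rank of an affordable edge. There are at least $M^r$ affordable buyers of rank $r$, and at most $|E|M^{r-1}=M^r/k$ of smaller rank. So with probability at least $1-1/k$, the first affordable buyer has rank $r$ and there are at most two transactions. There are never more than $k$ transactions, so the expectation is at most $3$.

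The edges of $H(k,4)$ have size at most $8k-7$. The bounds on the ratio are trivial for $d\leq 8$, and otherwise follow with $k=\lceil d/8\rceil$.
\end{proof}

\subsection{Paths in a network}\label{sec:paths}

We turn to the tollbooth problem, where the items are the edges of a simple graph and each bundle must be a simple path. A path cannot freely drop items in one place and add items in another. In the next construction, a visit is therefore paid for by a larger budget.

\begin{theorem}\label{thm:toll}
For every power of two $k\geq2$, there is a tollbooth instance on a series-parallel network with $n=32k^2$ edges and with budgets in $[k,2k)$ whose competitive ratio is less than $2/k<12/\sqrt n$. This holds even if prices are dynamic and the seller breaks ties.
\end{theorem}

\begin{proof}
The network is a chain of $16k$ \emph{stages}, each consisting of $k$ parallel \emph{links} numbered $1,\dots,k$. Every link is a path with two edges, so the network is simple and has $32k^2$ edges. Each bundle will be a path through the whole chain. It uses one link per stage, and we treat a link as one item whose price is the sum over its two edges.

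Write $16k=2^s$ and index the stages by the vectors $x\in\mathbb F_2^s$. Fix distinct nonzero vectors $a_1,\dots,a_k\in\mathbb F_2^s$ and let $C_i=\{x:\langle a_i,x\rangle=1\}$. Any two of these vectors are linearly independent, so
\[
|C_j\setminus C_i|=4k\qquad\text{for all } i\neq j .
\]
A path of class $i$ is given by a set $J\subseteq[k]\setminus\{i\}$ and by distinct stages $x_j\in C_j\setminus C_i$ for $j\in J$. It uses link $j$ in stage $x_j$ for each $j\in J$, and link $i$ in all other stages. For every such path there is a buyer, with rank $|J|$ and budget $k+|J|$. The $k$ paths of rank $0$ are edge-disjoint, so $\mathrm{OPT}\geq k^2$.

Every path of class $j$ uses link $j$ in all stages of $C_j$. Consequently, a path of class $i$ with set $J$ blocks all classes in $J\cup\{i\}$.

We show that the instance is strictly extendable. Let $p$, $A$ and affordable paths $e_j\in E_j$ for $j\in A$ be given. Choose any $i\in A$ and start with $f=e_i$. Let $J$ be the set that belongs to $f$, and suppose that some $j\in A$ is not in $J\cup\{i\}$. Since $e_j$ is affordable, the links numbered $j$ in the stages of $C_j$ cost less than $2k$ in total. So fewer than $2k$ of them cost $1$ or more. Moreover, $f$ deviates from link $i$ in fewer than $k$ stages. Among the $4k$ stages of $C_j\setminus C_i$, there is thus one in which $f$ uses link $i$ and link $j$ costs less than $1$. Reroute $f$ over link $j$ in this stage. This adds $j$ to $J$, raises the budget by $1$, and raises the price by less than $1$. Repeating the step, we reach a path $f$ that blocks all classes in $A$. Either $f=e_i$, or $r(f)>r(e_i)$ and $p(f)<b_f$.

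By Lemma~\ref{lem:one}, the adversary can allow at most one transaction, whose welfare is less than $2k$.
\end{proof}

At the cost of a logarithmic factor, the budgets can be equal and the network can be a grid. This construction uses a tournament argument in place of Lemma~\ref{lem:one}.

\begin{theorem}\label{thm:grid}
For every $k\geq2$, there is a tollbooth instance with equal budgets on the square grid $\{0,\dots,8k+8\}^2$ that has $k$ disjoint bundles, and in which no static prices guarantee more than $\log_2(k+1)$ transactions. Its competitive ratio is $O(\log n/\sqrt n)$.
\end{theorem}

\begin{proof}
For $i\in[k]$, let \emph{track} $i$ run east from $(0,8i)$ to $(8i,8i)$ and then north to $(8i,8k+8)$. Two tracks $i<j$ meet only at their \emph{crossing} $(8i,8j)$. We modify them near this point, using coordinates centered at it. Track $j$ now goes from $(-3,0)$ via $(-3,-2)$ to $(-2,-2)$, takes a \emph{passage} to $(2,2)$, and continues via $(3,2)$ to $(3,0)$. Track $i$ does the same with the two coordinates exchanged. The modifications at different crossings are disjoint.

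A passage goes from $(t,t)$ to $(t+1,t+1)$ for $t=-2,-1,0,1$, each time along one of the two routes of length two. We encode it by a word in $\{0,1\}^4$. Two passages are edge-disjoint exactly when their words are complementary. The \emph{home} words of tracks $i$ and $j$ are $0000$ and $1111$, respectively, and the \emph{mixed} words are
\[
0001,\qquad 0111,\qquad 1010,\qquad 1100 .
\]
Class $i$ consists of all paths that follow track $i$ and use, at each crossing, either the home word of track $i$ or a mixed word. The $k$ paths that use only home words are edge-disjoint. All paths of a class share their first edge. No mixed word is complementary to a mixed word or a home word. So a path of class $i$ that uses a mixed word at its crossing with track $j$ blocks class $j$.

Fix prices. Say that $i$ \emph{beats} $j$ if, at their crossing, the cheapest mixed word costs no more than the home word of $i$. In each position, two mixed words have a $0$ and two have a $1$. The average price of the mixed words therefore equals the average price of the two home words. Hence of any two classes, at least one beats the other.

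We build a maximal matching of $H_p$ step by step. A class is \emph{alive} if it contains an affordable path that is edge-disjoint from all paths chosen so far. If $a\geq1$ classes are alive, then one of them, say $i$, beats at least $(a-1)/2$ of the others. Take a path showing that $i$ is alive. At each crossing with an alive class beaten by $i$, switch this path to the cheapest mixed word. Its price does not increase. No previously chosen path passes through these crossings, because a class is no longer alive once one of its paths is chosen. So we can add the new path to the matching, and at most $(a-1)/2$ classes stay alive. Thus $a+1$ is at least halved in every step, and the matching is maximal after at most $\log_2(k+1)$ steps. Finally, $n=\Theta(k^2)$.
\end{proof}

\subsection{Few buyers}\label{sec:few}

The hypergraph $H(k,2)$ has $2^{\Theta(k\log k)}$ edges. If bundles may be large, then $2^{O(k)}$ buyers suffice for the ratio $1/k$. Here the set of buyers is closed under merging two bundles and keeping about half of their items.

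\begin{theorem}\label{thm:few}
For every $k\geq1$, there is an instance with equal budgets, at most $2^{5k}$ buyers and a matching of size $k$, together with a fixed arrival order, such that all static prices lead to at most one transaction.
\end{theorem}

\begin{proof}
The items are the pairs $(i,Y)$ with $i\in[k]$, $Y\subseteq[4k]$ and $|Y|=2k$. For all $S\subseteq[k]$ and $X\subseteq[4k]$ with $|X|<|S|$, there is an edge
\[
e(S,X)=\{(i,Y): i\in S,\ X\subseteq Y\}.
\]
There are at most $2^{5k}$ edges, and the $k$ edges $e(\{i\},\emptyset)$ are disjoint. The buyers arrive in order of non-increasing $|S|$.

Fix prices and let $e(S,X)$ be the first affordable edge, if there is one. Suppose that an affordable edge $e(S',X')$ is disjoint from it. Since $|X\cup X'|<2k$, some set $Y$ contains $X\cup X'$, and so $S\cap S'=\emptyset$. The set
\[
U=\{(i,Y): i\in S\cup S',\ X\cup X'\subseteq Y\}
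\]
lies in the union of the two edges, so $p(U)\leq2$. For $x\in[4k]$, let $f_x=\{(i,Y)\in U:x\in Y\}$. Then $f_x=e(S\cup S',X\cup X'\cup\{x\})$, which is an edge because $|X|+|X'|+1<|S|+|S'|$. Every item of $U$ lies in $f_x$ for exactly half of the values of $x$. Hence some $f_x$ costs at most $p(U)/2\leq1$. This affordable buyer arrives before $e(S,X)$, a contradiction. So $e(S,X)$ meets every affordable edge.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All of our instances have exponentially many buyers. With equal budgets this cannot be avoided, since otherwise the seller does well by withholding a random part of the items.

\begin{proposition}\label{prop:log}
Consider an instance with equal budgets in which every edge meets at most $D$ edges, itself included. Its competitive ratio is at least $1/(4\log_2(4D))$, and in particular at least $1/(4\log_2(4m))$.
\end{proposition}

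\begin{proof}
We use the standard deletion method. Let $M^*$ be a maximum matching and $t=\log_2(4D)$. Call an edge \emph{wide} if it meets more than $t$ edges of $M^*$. There are at most $D|M^*|$ wide edges. Select every edge of $M^*$ independently with probability $1/2$. A wide edge \emph{survives} if all edges of $M^*$ that it meets are selected, which has probability at most $2^{-t}=1/(4D)$. The number of selected edges minus the number of surviving wide edges thus has expectation at least $|M^*|/4$.

Fix an outcome in which this difference is at least $|M^*|/4$. For every surviving wide edge, discard one selected edge that it meets. This leaves a matching $M\subseteq M^*$ with $|M|\geq|M^*|/4$ whose union contains no wide edge. Give price $0$ to the items covered by $M$, and price $2$ to all others. A maximal matching of $H_p$ meets all edges of $M$, and each of its edges meets at most $t$ of them. So it has at least $|M^*|/(4t)$ edges.
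\end{proof}

The order of the next bound is known \cite{CS,FGLb}. We include a proof to make clear that it needs no assumption on ties. Its last step uses balanced prices, as in \cite{FGLa,DFKL}.

\begin{proposition}\label{prop:sqrt}
For arbitrary budgets, there are static prices that guarantee welfare at least $\mathrm{OPT}/(5\sqrt n)$, in every order and however ties are resolved.
\end{proposition}

\begin{proof}
Let $g$ be the best welfare that can be guaranteed in this sense. A \emph{fractional matching} is a vector $x\geq0$ with $\sum_{e\ni v}x_e\leq1$ for all items $v$. Its value is $\sum_e x_eb_e$. Let $F_e$ be the set of edges $f\subseteq e$ with $b_f<b_e$, and call $e$ \emph{solid} if every fractional matching supported on $F_e$ has value less than $b_e$.

If $e$ is solid, then $g\geq b_e$. Indeed, linear programming duality gives prices on the items of $e$ with $p(e)<b_e$ and $p(f)\geq b_f$ for all $f\in F_e$. Raise them slightly, and price all other items above every budget. Then some transaction takes place, and only buyers with budget at least $b_e$ can buy.

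Let $x$ be the indicator vector of an optimal matching, and go through all edges by non-increasing budget. If $e$ is not solid, replace its weight $x_e$ by $x_e$ times a fractional matching on $F_e$ of value at least $b_e$. We end with a fractional matching $x$ of value at least $\mathrm{OPT}$ that is supported on solid edges. Its edges of size more than $\sqrt n$ have total weight at most $\sqrt n$, and hence value at most $g\sqrt n$. Remove them from $x$, and let $W$ be the remaining value.

Now set $p_v=\frac1{2\sqrt n}\sum_{e\ni v}x_eb_e$. Then $\sum_e x_e\,p(e)\leq p(V)\leq W/2$. Let $Z$ be the set of items sold in some run. Every edge $e$ disjoint from $Z$ has $b_e\leq p(e)$, so
\[
W\leq\sum_e x_e\,p(e)+\sum_{v\in Z}\sum_{e\ni v}x_eb_e\leq \frac W2+2\sqrt n\,p(Z).
\]
The welfare is at least $p(Z)$, so $g\geq W/(4\sqrt n)$. Altogether, $\mathrm{OPT}\leq g\sqrt n+W\leq5g\sqrt n$.
\end{proof}

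Combining Proposition~\ref{prop:sqrt} with Theorems~\ref{thm:main} and~\ref{thm:toll}, and Proposition~\ref{prop:log} with Theorem~\ref{thm:few}, gives the remaining tight bounds.

\begin{corollary}
The competitive ratio of static prices is
\begin{itemize}
\item $\Theta(1/\sqrt n)$ for instances with equal budgets and at most $n$ items,
\item $\Theta(1/\sqrt n)$ for tollbooth instances with arbitrary budgets and at most $n$ network edges, on series-parallel as well as on general networks,
\item $\Theta(1/\log m)$ for instances with equal budgets and at most $m$ buyers.
\end{itemize}
\end{corollary}

\section{Final remarks}

We determined the order of the competitive ratio for known single-minded buyers with equal budgets, as a function of the bundle size, of the number of items, and of the number of buyers. In particular, the loss of a factor $\Theta(d)$ by item prices requires neither uncertainty, nor buyers with alternatives, nor differences in budgets. In our instances with equal budgets, a seller who could offer the edges of a maximum matching as indivisible packages would lose nothing.

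We did not determine the constant in Corollary~\ref{cor:main}, which lies between $1$ and $4$, and our upper bound says nothing for $d\leq4$. Is the ratio $(1+o(1))/d$, or do prices gain a constant factor over zero prices for large $d$? We also do not know whether the logarithm in Theorem~\ref{thm:grid} can be removed for paths with equal budgets. Finally, the instance of Theorem~\ref{thm:few} has exponentially large bundles. It would be interesting to know whether the ratio $O(1/k)$ can be forced with bundles of size $O(k)$ and $2^{O(k)}$ buyers at the same time.

\begin{thebibliography}{DFKL20}

\bibitem[Gur+05]{Gur}
V.~Guruswami, J.~D. Hartline, A.~R. Karlin, D.~Kempe, C.~Kenyon, and F.~McSherry.
On profit-maximizing envy-free pricing.
In \emph{Proceedings of SODA}, 2005.

\bibitem[CS08]{CS}
M.~Cheung and C.~Swamy.
Approximation algorithms for single-minded envy-free profit-maximization problems with limited supply.
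In \emph{Proceedings of FOCS}, 2008.

\bibitem[FL14]{FL}
M.~Feldman and B.~Lucier.
Clearing markets via bundles.
arXiv:1401.2702, 2014.

\bibitem[FGL15a]{FGLa}
M.~Feldman, N.~Gravin, and B.~Lucier.
Combinatorial auctions via posted prices.
In \emph{Proceedings of SODA}, 2015, pp.~123--135.

\bibitem[FGL15b]{FGLb}
M.~Feldman, N.~Gravin, and B.~Lucier.
On welfare approximation and stable pricing.
arXiv:1511.02399, 2015.

\bibitem[CEFF16]{CEFF}
V.~Cohen-Addad, A.~Eden, M.~Feldman, and A.~Fiat.
The invisible hand of dynamic market pricing.
In \emph{Proceedings of EC}, 2016. arXiv:1511.05646.

\bibitem[DFKL20]{DFKL}
P.~D\"utting, M.~Feldman, T.~Kesselheim, and B.~Lucier.
Prophet inequalities made easy: stochastic optimization by pricing nonstochastic inputs.
\emph{SIAM Journal on Computing} 49(3), 2020.

\bibitem[TTZ22]{TTZ}
Z.~Tan, Y.~Teng, and M.~Zhao.
Worst-case welfare of item pricing in the tollbooth problem.
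arXiv:2107.05690, version of July 2022.

\bibitem[DMS23]{DMS}
C.~D\"urr, M.~Mari, and U.~Schmidt-Kraepelin.
On price-induced minmax matchings.
arXiv:2302.11902, 2023.

\bibitem[Cor+24]{Cor}
J.~Correa, A.~Cristi, A.~Fielbaum, T.~Pollner, and S.~M. Weinberg.
Optimal item pricing in online combinatorial auctions.
\emph{Mathematical Programming} 206, 2024, pp.~429--460. Preliminary version in IPCO 2022.

\bibitem[FPT25]{FPT}
D.~Fotakis, C.~Platanos, and T.~Tolias.
Online resource allocation via static bundle pricing.
arXiv:2512.16570, 2025.

\end{thebibliography}

\end{document}
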